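# Rapid mixing of single-site dynamics from the spectral radius of the influence matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

*Hayes proved that the Glauber dynamics on $n$ sites mixes in $O((n\log n)/\varepsilon)$ steps when the influence matrix has operator norm at most $1-\varepsilon$. We weaken the hypothesis to a bound of $1-\varepsilon$ on the spectral radius, which is the infimum of all matrix norms. We assume nothing about degrees, marginal probabilities or the (finite) number of spins. With hard constraints, the matrix must satisfy the Lipschitz inequality used in Hayes's proof.*

*We show that $O((n\log n)/\varepsilon)$ updates still suffice in two senses. The Glauber dynamics mixes in this time from all starting configurations outside a set of small stationary probability. A deterministic site order, computed greedily from the matrix, mixes in this time from every starting configuration.*

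*For the Glauber dynamics from the worst start, the bound is sometimes quoted under the spectral radius hypothesis, but it is false. We show that the correct order is $n^2/\varepsilon$. All three bounds are optimal up to constant factors for small $\varepsilon$.*

## 1 Introduction

Let $V$ be a set of $n$ sites, $Q$ a finite set of spins, and $\pi$ a distribution on $Q^V$. A *heat bath update* of a site redraws its spin from $\pi$, conditioned on all the other spins. The *Glauber dynamics* updates a uniformly random site at each step, while a *systematic scan* follows a prescribed order. The entry $R_{ij}$ of the *influence matrix* bounds the effect of the spin at $j$ on an update of $i$ (see Definition 2).

Hayes [7] generalized the row and column sum conditions of Dobrushin and Shlosman. He showed that if the Euclidean operator norm of $R$ is at most $1-\varepsilon$, then the Glauber dynamics is within $\delta$ of $\pi$ after $(n/\varepsilon)\ln(n/\delta)$ steps.

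That paper identifies the operator norm with the maximum eigenvalue, or *spectral radius*, $r(R)$. The two agree for the symmetric matrices in its applications, and the theorem is still quoted with $r(R)$ in the hypothesis [8, Theorem 1.1]. In general, however, $r(R)$ can be far smaller than the norm.

EXAMPLE: ORDER IDEALS. Let $V$ be a partially ordered set, and give each downward closed set $I\subseteq V$ probability proportional to $\lambda^{|I|}$. Suppose $V$ is a chain and $\lambda$ is small. A site has influence at most $1$ on the site below it, and at most $\lambda$ on the site above it. Hence $r(R)\le2\sqrt\lambda$. The empty ideal has probability at least $1-\lambda$. Yet the Glauber dynamics needs order $n^2$ steps to reach it from $I=V$, because the sites must be removed one at a time from the top.

So a small spectral radius does not give $O(n\log n)$ mixing in the usual sense. Our main result determines what it does give.

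**Theorem 1.** *Suppose $\pi$ has an influence matrix $R$, in the sense of Definition 2, with $r(R)\le1-\varepsilon$. Let $0<\delta<1$.*

*(a) After $\lceil(2n/\varepsilon)\ln(n/\delta)\rceil$ steps, the Glauber dynamics is within $\delta$ of $\pi$ from every start outside a set of $\pi$-probability at most $\delta$.*

*(b) There is a sequence of sites, depending only on $R,\varepsilon,\delta$ and containing each site $\lceil\varepsilon^{-1}\ln(n/\delta)\rceil$ times, whose updates bring every start within $\delta$ of $\pi$.*

*(c) After $O\big((n/\varepsilon)(n+\ln(1/\delta))\big)$ steps, the Glauber dynamics is within $\delta$ of $\pi$ from every start.*

Up to rounding, part (b) uses exactly as many updates as Hayes's bound. For $\varepsilon\le1/200$ and fixed $\delta<1/8$, none of the three orders of growth can be improved. The lower bound for (c) holds for a two-spin system of bounded degree with no hard constraints. It persists under non-uniform site probabilities, and under every scan made of successive permutations of the sites.

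Earlier results based on the spectral radius involve an additional parameter.

- Dyer, Goldberg and Jerrum [5] extended Hayes's theorem to all matrix norms. Their bound depends on the logarithm of the norm of the all-ones matrix, which can be of order $n$ for a norm that nearly attains $r(R)$.
- Wu [10] derived a spectral gap from $r(R)<1$. From a start $x$, a gap of $\varepsilon/n$ gives a bound of order $(n/\varepsilon)\ln(1/\pi(x))$. This is usually quadratic in $n$, even for typical $x$.
- Blanca et al. [1] derived spectral independence from $r(R)<1$. This gives $O(n\log n)$ mixing when degrees are bounded and conditional marginals are bounded below [1, 4]. See [2] for scans and [12] for the removal of the degree bound.
- Leake and Oveis Gharan [8] obtained spectral independence from a still weaker eigenvalue condition. That condition gives no mixing bound in terms of $n$ and $\varepsilon$ alone (see Section 4).

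All our upper bounds start from Hayes's coupling. The obstacle is that the principal eigenvector of $R$ may have entries of wildly different sizes, and each part of Theorem 1 avoids this in a different way. For (a), we alternate between the chain and its time reversal. For (b), we stop updating a site once it has probably coupled. For (c), we discard the scales that the weighted distance never visits.

In Section 3 we apply the results to systems with unequal influences in the two directions of an edge, including order ideals of graded posets. We also obtain bounds for weighted path coupling that do not depend on the weights.

## 2 Main Results

Let $\Omega\subseteq Q^V$ be the support of $\pi$. For $x\in\Omega$, let $\mu_i(x,\cdot)$ be the law under $\pi$ of the spin at $i$, given that all other spins agree with $x$. Each heat bath update is reversible with respect to $\pi$. Throughout, $0<\varepsilon,\delta<1$, and inequalities between vectors are componentwise.

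**Definition 2.** A non-negative $V\times V$ matrix $R$ is an *influence matrix* for $\pi$ if, for all $i\in V$ and $x,y\in\Omega$,
$$d_{\rm TV}\big(\mu_i(x,\cdot),\mu_i(y,\cdot)\big)\le\sum_{j:\,x(j)\ne y(j)}R_{ij}.\tag{1}$$

When $\Omega=Q^V$, the triangle inequality shows that the smallest such matrix is the usual one: $R_{ij}$ is the maximum of the left side over pairs that differ only at $j$. With hard constraints, (1) is the property that the proof in [7] uses. It holds if the $\mu_i$ are extended in any way to $Q^V$ and the maxima are taken there.

**Definition 3.** For a Markov kernel $P$ on $\Omega$, the *worst* and *average* distances from $\pi$ are
$$d(P):=\max_{x\in\Omega}d_{\rm TV}(P(x,\cdot),\pi),\qquad \bar d(P):=\sum_{x\in\Omega}\pi(x)\,d_{\rm TV}(P(x,\cdot),\pi).$$
We write $P_{\rm GD}$ for one step of the Glauber dynamics. A *round* is a fixed finite sequence of sites in which every site appears at least once.

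**Remark 4.** We use three standard facts about a non-negative matrix $M$.

(i) If $\alpha>r(M)$, there is a vector $w>0$ with $Mw\le\alpha w$, namely $w=\sum_{k\ge0}\alpha^{-k}M^k\mathbf 1$. The same holds for the transpose of $M$.

(ii) If $w>0$ and $Mw\le\alpha w$, then $r(M)\le\alpha$.

(iii) (Collatz–Wielandt.) If $p\ge0$ and $p\ne0$, then some $i$ has $p(i)>0$ and $(Mp)(i)\le r(M)p(i)$. Otherwise $Mp\ge\alpha p$ for some $\alpha>r(M)$, and then $M^kp\ge\alpha^kp$ for all $k$, which is impossible.

As in [7], we couple two copies $X_t,Y_t$ of the dynamics by updating the same site in both, using a maximal coupling. Let $D_t$ be the set of sites where they disagree, and let $\mathcal F_t$ be the history up to time $t$. Let $M_i$ be the identity matrix with row $i$ replaced by row $i$ of $R$. By (1), an update of site $i$ at time $t$ gives
$$\mathbf E[\mathbf 1_{D_t}\mid\mathcal F_{t-1}]\le M_i\mathbf 1_{D_{t-1}}.\tag{2}$$
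For a Glauber step, the same holds with $M_{\rm GD}:=(1-\frac1n)I+\frac1nR$ in place of $M_i$.

Suppose $w>0$ and $Rw\le\alpha w$ with $\alpha<1$. Let $M$ be the product of the matrices $M_i$ along a round. Then
$$M_{\rm GD}\,w\le\Big(1-\frac{1-\alpha}{n}\Big)w,\qquad Mw\le\alpha w.\tag{3}$$
The second inequality is the argument of [7, Theorem 8]. The vector stays below $w$ throughout the round, so each update leaves the updated coordinate $i$ at most $\alpha w(i)$.

We begin with part (a). The next lemma says that if information flows only one way along an ordering of the sites, both forward and backward in time, then a typical start is forgotten.

**Lemma 5.** *Let $P$ preserve $\pi$, and let $P^*$ be its time reversal. Number the sites $1,\dots,n$. Suppose that for every $k$, whenever $x,y\in\Omega$ agree on sites $1,\dots,k-1$, the marginals of $P(x,\cdot)$ and $P(y,\cdot)$ on sites $1,\dots,k$ are within $e_k$ in total variation. Suppose the same holds for $P^*$. Then*
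$$\bar d(P)\le e_1+\dots+e_n.$$

*Proof.* For random variables $A,B$, let $\beta(A,B)$ be the total variation distance between their joint law and the product of their laws. Equivalently,
$$\beta(A,B)=\mathbf E\,d_{\rm TV}\big(\mathrm{Law}(B\mid A),\mathrm{Law}(B)\big).$$
This quantity is symmetric, and it does not increase when either variable is replaced by a function of it.

Let $X\sim\pi$ and $Y\sim P(X,\cdot)$. Then $Y\sim\pi$, and the law of $X$ given $Y$ is $P^*(Y,\cdot)$. Write $X_{\le k}$ for the first $k$ spins of $X$, and put
$$a_k:=\beta(X,Y_{\le k}),\qquad b_k:=\beta(Y,X_{\le k}).$$
Thus $a_0=b_0=0$ and $a_n=\bar d(P)$.

The law of $Y_{\le k}$ given $X_{\le k-1}$ is an average of its laws given $X=x$, over configurations $x$ that agree on the first $k-1$ sites. It is therefore within $e_k$ of the law of $Y_{\le k}$ given $X$. By the triangle inequality,
$$a_k\le e_k+\beta(X_{\le k-1},Y_{\le k})\le e_k+b_{k-1}.$$
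Exchanging $X$ and $Y$ gives $b_k\le e_k+a_{k-1}$. The lemma follows by induction on $k$. □

**Theorem 6.** *Suppose $r(R)\le1-\varepsilon$. Then*
$$\bar d(P_{\rm GD}^T)\le n^2\Big(1-\frac\varepsilon n\Big)^T.$$
*If $P$ is any systematic scan made of $T$ rounds, then $\bar d(P)\le n^2(1-\varepsilon)^T$.*

*Proof.* Fix $\alpha\in(1-\varepsilon,1)$ and $w>0$ with $Rw\le\alpha w$. Number the sites so that $w(1)\le\dots\le w(n)$. Let $\theta=(1-(1-\alpha)/n)^T$ for the Glauber dynamics, and $\theta=\alpha^T$ for the scan.

Suppose $x,y$ agree on sites $1,\dots,k-1$. Then $\mathbf 1_{D_0}\le w/w(k)$. By (2) and (3), the coupled copies finally disagree at $i$ with probability at most $\theta w(i)/w(k)$. For $i\le k$ this is at most $\theta$. A union bound gives the hypothesis of Lemma 5 with $e_k=k\theta$.

The Glauber dynamics is its own time reversal. The time reversal of a scan performs the same updates in the opposite order, so it also consists of $T$ rounds. Hence the same numbering and the same $e_k$ work for the reversal.

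Lemma 5 now gives $\bar d\le\theta n(n+1)/2\le n^2\theta$. This bound does not involve $w$, so we may let $\alpha$ decrease to $1-\varepsilon$. □

For $T\ge(2n/\varepsilon)\ln(n/\delta)$ we get $\bar d(P_{\rm GD}^T)\le\delta^2$. Markov's inequality then gives Theorem 1(a).

To handle every start, we choose the site order with the help of $R$.

**Definition 7.** Suppose $r(R)\le1-\varepsilon$, and let $L\ge1$ be an integer. A *greedy scan* of depth $L$ is built as follows. Let $c(i)$ be the number of times site $i$ has been listed so far, and put
$$p(i):=\begin{cases}(1-\varepsilon)^{c(i)}&\text{if }c(i)<L,\\0&\text{if }c(i)=L.\end{cases}$$
In the second case we say that $i$ is *retired*. While $p\ne0$, append to the list any site $i$ with
$$p(i)>0\quad\text{and}\quad(Rp)(i)\le(1-\varepsilon)\,p(i).\tag{4}$$

By Remark 4(iii), such a site always exists. The finished list therefore contains each site exactly $L$ times.

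The construction needs no eigenvector. Appending $i$ changes condition (4) only at $i$ and at the sites $j$ with $R_{ji}>0$. So if $R$ has $N$ non-zero entries, the list can be built in $O(L(n+N))$ arithmetic operations.

**Theorem 8.** *Suppose $r(R)\le1-\varepsilon$, and let $P$ be the kernel of a greedy scan of depth $L$. Then*
$$d(P)\le n(1-\varepsilon)^L.$$

*Proof.* Run the coupling with $X_0$ arbitrary and $Y_0\sim\pi$. Let $p_t$ be the vector of Definition 7 after $t$ sites have been listed. Let $G_t$ be the event that no site retired by time $t$ belongs to $D_t$. Retired sites are never updated again, so $G_t\subseteq G_{t-1}$. We claim that
$$\mathbf{Pr}(G_t\text{ and }j\in D_t)\le p_t(j)\qquad\text{for all }j,t.\tag{5}$$

This is clear for $t=0$. Suppose it holds at time $t-1$, and let $i$ be the site updated at time $t$. For $j\ne i$, the claim follows from $G_t\subseteq G_{t-1}$. Since $G_{t-1}$ is determined by $\mathcal F_{t-1}$,
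$$\begin{aligned}
\mathbf{Pr}(G_{t-1}\text{ and }i\in D_t)&\le\sum_jR_{ij}\,\mathbf{Pr}(G_{t-1}\text{ and }j\in D_{t-1})&&\text{by (2)}\\
&\le(Rp_{t-1})(i)&&\text{by induction}\\
&\le(1-\varepsilon)\,p_{t-1}(i)&&\text{by (4).}
\end{aligned}$$
If $i$ does not retire at time $t$, then $G_t=G_{t-1}$, and the last expression equals $p_t(i)$. If $i$ retires, then both sides of (5) are zero for $j=i$. This proves (5).

When $i$ retires, the same calculation gives $\mathbf{Pr}(G_{t-1}\setminus G_t)\le(1-\varepsilon)^L$. There are $n$ retirements, so $G_{nL}$ fails with probability at most $n(1-\varepsilon)^L$. On $G_{nL}$ we have $X_{nL}=Y_{nL}$, and $Y_{nL}\sim\pi$. □

Taking $L=\lceil\varepsilon^{-1}\ln(n/\delta)\rceil$ gives Theorem 1(b).

**Remark 9.** The idea of choosing a scan from the influence matrix is due to Mitliagkas and Mackey [9], who optimize the bound obtained by multiplying the matrices $M_i$. Our selection rule also resembles Gauss–Southwell relaxation for linear systems. The additional step here is retirement. In a product of the $M_i$, a small probability of disagreement at one site can be amplified exponentially at others. Retirement charges that probability only once.

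For part (c) we need a drift estimate that does not depend on the weights. For a vector $u$ and a set of sites $D$, write $u(D)=\sum_{i\in D}u(i)$.

**Lemma 10.** *Let $u>0$ and $0<\kappa<1$. Let $D_t\subseteq V$ be random sets, adapted to $(\mathcal F_t)$, with $\mathbf E[u(D_{t+1})\mid\mathcal F_t]\le(1-\kappa)u(D_t)$. Then*
$$\mathbf{Pr}(D_T\ne\emptyset)\le3^n(1-\kappa/2)^T.$$

*Proof.* Number the sites so that $u(1)\le\dots\le u(n)$. Let $S_k=u(1)+\dots+u(k)$, with $S_0=0$.

For $D\ne\emptyset$, let $k$ be the least index with $u(D)\le S_k$. Then $u(D)>S_{k-1}$. Hence $D$ contains a site numbered at least $k$, and so $u(D)\ge u(k)$. Adding these two inequalities shows that $u(D)\in[S_k/2,S_k]$.

Define
$$U:=\bigcup_{k=1}^n[S_k/8,S_k],\qquad g(s):=\exp\Big(\frac12\int_{U\cap(0,s]}\frac{dz}z\Big).$$
The function $g$ is non-decreasing, and $1\le g\le8^{n/2}\le3^n$.

If $s=u(D)$ with $D\neq\emptyset$, then $[s/4,s]\subseteq U$. Therefore, for every $s'\ge0$,
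$$\frac{g(s')}{g(s)}\le\max\Big\{\sqrt{s'/s},\,\frac12\Big\}\le\frac{1+s'/s}2.$$
Put $Z_t=g(u(D_t))\,\mathbf 1[D_t\ne\emptyset]$. By hypothesis, once $D_t$ is empty it stays empty. The last display thus gives $\mathbf E[Z_{t+1}\mid\mathcal F_t]\le(1-\kappa/2)Z_t$. Finally, $\mathbf{Pr}(D_T\ne\emptyset)\le\mathbf EZ_T$. □

**Theorem 11.** *Suppose $r(R)\le1-\varepsilon$. Then*
$$d(P_{\rm GD}^T)\le3^n\Big(1-\frac\varepsilon{2n}\Big)^T.$$
*If $P$ is the kernel of one fixed round, then $d(P^T)\le3^n(1-\varepsilon/2)^T$.*

*Proof.* Let $M$ be either $M_{\rm GD}$ or the product of the $M_i$ along the round. Let $\kappa_0$ be $\varepsilon/n$ or $\varepsilon$, respectively. By (3) and Remark 4, $r(M)\le1-\kappa_0$.

For $0<\kappa<\kappa_0$, choose $u>0$ with $u^{\mathsf T}M\le(1-\kappa)u^{\mathsf T}$. Run the coupling with $Y_0\sim\pi$. By (2), Lemma 10 applies to the disagreement sets, observed after each step or each round. Now let $\kappa$ increase to $\kappa_0$. □

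This proves Theorem 1(c). We next show that its order is correct.

**Theorem 12.** *Let $n$ be even and $\varepsilon\le1/200$. There is a strictly positive distribution on $\{0,1\}^n$, with $r(R)\le1-\varepsilon$, in which each site is influenced by at most five others, and which has the following property. Let the updated sites be either*

*(i) independent samples from any distribution on $V$, or*

*(ii) any concatenation of permutations of $V$.*

*Then, from the all-ones start, the distance from $\pi$ exceeds $1/2$ after any $T\le n^2/(256\varepsilon)$ updates.*

*Proof.* Let $m=n/2$ and $\gamma=2\varepsilon$. Split the sites into pairs $B_1,\dots,B_m$. Let $z_k$ be the larger of the two spins in $B_k$, and put $z_0=0$. For a small $\eta>0$, define
$$\pi(x)\propto\prod_{k=1}^m\Big(\frac{1-\gamma}\gamma\Big)^{\mathbf 1[\text{both spins of }B_k\text{ are }1]}\;\eta^{(m+1-k)\,\mathbf 1[z_k\ne z_{k-1}]}.$$
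An update of a site in $B_k$ behaves as follows.

- If its partner has spin $1$, then $z_k=1$ whatever happens, and the new spin is $1$ with probability $1-\gamma$.
- If its partner has spin $0$, then the new spin equals $z_{k-1}$ with probability at least $1-\eta$. This is because the exponent of the penalty for $z_k\ne z_{k-1}$ exceeds that for $z_{k+1}\ne z_k$ by one.

So the influence of the partner is at most $1-\gamma$. Each site of $B_{k-1}$ has influence at most $1$, each site of $B_{k+1}$ has influence at most $\eta$, and the other sites have none. Apply Remark 4(ii) with $w=\eta^{-k/2}$ on $B_k$. This gives $r(R)\le1-\gamma+4\sqrt\eta$.

As $\eta\to0$, the measure $\pi$ concentrates on the all-zeros configuration $\mathbf 0$. Fix $\eta$ so small that
$$4\sqrt\eta\le\varepsilon,\qquad\pi(\mathbf 0)\ge0.99,\qquad\eta n^2/\varepsilon\le0.01.$$

Consider the following idealized process. Mark each update independently with probability $\gamma$. A site of $B_k$ whose partner has spin $1$ receives spin $0$ exactly when the update is marked. A site of $B_k$ whose partner has spin $0$ receives spin $z_{k-1}$. The true and idealized processes can be coupled to agree for $T$ updates, except with probability $T\eta\le0.01$.

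In the idealized process, let $\sigma_k$ be the first time at which $z_k=0$, with $\sigma_0=0$. The value $z_k$ can drop to $0$ only while $z_{k-1}=0$, so $\sigma_k\ge\sigma_{k-1}$. Given the site sequence, $\sigma_{k-1}$ depends only on the marks of updates in $B_1,\dots,B_{k-1}$.

Let $h=\lfloor m/(16\gamma)\rfloor$. Call $k$ *fast* if $\sigma_{k-1}<\infty$ and at least one of the following updates is marked:

- the last update, if any, of either site of $B_k$ before time $\sigma_{k-1}$;
- an update in $B_k$ during the window $(\sigma_{k-1},\sigma_{k-1}+h]$.

Before time $\sigma_{k-1}$, every unmarked update in $B_k$ produces spin $1$. So if $\sigma_{k-1}<\infty$ and $k$ is not fast, both spins of $B_k$ equal $1$ throughout the window. In that case $\sigma_k>\sigma_{k-1}+m/(16\gamma)$.

In case (i), $\sigma_{k-1}$ is a stopping time. The window therefore contains at most $hq_k$ updates of $B_k$ in expectation, where $q_k$ is the probability of selecting a site of $B_k$. In case (ii), it contains at most $2(h/n+2)$ of them. In both cases these numbers sum over $k$ to at most $h+4m$.

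The marks in $B_k$ are independent of the site sequence and $\sigma_{k-1}$. Hence the expected number of fast indices is at most
$$\gamma(h+6m)\le m/8.$$
By Markov's inequality, with probability at least $3/4$, at most $m/2$ indices are fast. On that event,
$$\sigma_m>\frac{m^2}{32\gamma}=\frac{n^2}{256\varepsilon}.$$
So the true process is at $\mathbf 0$ at time $T$ with probability at most $0.26$, whereas $\pi(\mathbf 0)\ge0.99$. □

Thus Corollary 7 and Theorem 8 of [7] must be read with the operator norm. Theorem 6 of that paper and its applications are unaffected.

The optimality of parts (a) and (b) follows from a standard second moment argument.

**Proposition 13.** *Let $n$ be even and $\varepsilon\le1/2$. Let $\pi$ consist of $n/2$ independent pairs of unbiased $\pm1$ spins with correlation $1-\varepsilon$, so that $r(R)=1-\varepsilon$. If $T\le\frac n{16\varepsilon}\ln\frac n{64}$, then $\bar d\ge1/4$ after $T$ Glauber steps, and also after any fixed sequence of $T$ updates.*

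*Proof.* Let $\theta=(1-\varepsilon)^{4T/n}$. Since $1-\varepsilon\ge e^{-2\varepsilon}$, we have $\theta^2\ge64/n$.

Suppose that, for some $s\ge n/4$, a statistic has mean $0$ under $\pi$, mean at least $s\theta$ under the chain, and variance at most $s$ under both. By Chebyshev's inequality, the distance is then at least $1-8/(s\theta^2)\ge1/2$.

For a fixed sequence, some $s\ge n/4$ pairs receive at most $4T/n$ updates each. Each update copies the partner's spin through noise of correlation $1-\varepsilon$. So, from any start, each final spin in these pairs has mean at least $\theta$ in absolute value. The pairs evolve independently. Sum one spin from each, with the appropriate sign.

For the Glauber dynamics, let $f_k$ be the average spin in pair $k$. Then $f_k$ is an eigenfunction with eigenvalue $1-\varepsilon/n$. For $k\ne l$, the product $f_kf_l$ is an eigenfunction with eigenvalue $1-2\varepsilon/n\le(1-\varepsilon/n)^2$.

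With $\pi$-probability at least $1/2$, the start $x$ has $s\ge n/4$ pairs with $f_k(x)=\pm1$. Sum $f_k(x)f_k(X_T)$ over these pairs. The terms have mean $(1-\varepsilon/n)^T\ge\theta$ and non-positive covariances, so the sum is a statistic of the required kind. □

## 3 Applications

The spectral radius is most useful when the two directions of an edge carry different influences. In the next statement, $G$ is a graph on $V$, and $\rho$ is the largest eigenvalue of its adjacency matrix $A$. We assume that $R_{ij}=0$ unless $i$ and $j$ are adjacent.

**Observation 14.** *(i) Suppose the sites have integer heights $\ell(i)$, and every edge joins consecutive heights. Suppose $R_{ij}\le a$ when $j$ is above $i$, and $R_{ij}\le b$ when $j$ is below $i$, where $a,b>0$. Then $r(R)\le\sqrt{ab}\,\rho$.*

*(ii) Suppose $G$ is a forest and $\sqrt{R_{ij}R_{ji}}\le c$ on every edge. Then $r(R)\le c\rho$.*

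*Proof.* For (i), let $W$ be diagonal with entries $(b/a)^{\ell(i)/2}$. Then $W^{-1}RW\le\sqrt{ab}\,A$ entrywise.

For (ii), let $S_{ij}=\sqrt{R_{ij}R_{ji}}$. A closed walk in a forest crosses each edge equally often in both directions. Hence $\operatorname{tr}R^k=\operatorname{tr}S^k$ for all $k$, so $R$ and $S$ have the same eigenvalues. Finally, $S\le cA$. □

For example, take a subgraph of $\mathbb Z^d$, with height equal to the sum of the coordinates. Theorem 1 applies when $2d\sqrt{ab}\le1-\varepsilon$. If the bounds $a,b$ are attained on a large box, then the row sum, column sum and operator norm conditions all require about $d(a+b)<1$. Thus the geometric mean of the two influences replaces their arithmetic mean.

We return to order ideals. Call a poset *graded* if it has a height function that is $0$ on the minimal elements and increases by $1$ along each cover relation. Ideals of grid posets are the biased monotone surfaces that Greenberg, Pascoe and Randall [6] analyzed with exponential metrics.

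**Proposition 15.** *Let $V$ be a graded poset whose Hasse diagram has largest eigenvalue $\rho>0$. Let $\pi(I)\propto\lambda^{|I|}$ on its ideals, where $\lambda>0$ and*
$$q:=\frac\lambda{1+\lambda}\le\Big(\frac{1-\varepsilon}\rho\Big)^2.$$
*Then all parts of Theorem 1 apply. On the other hand, if the maximum height $H$ is at least $4\log_2(4\sqrt n/\varepsilon)$, then the Glauber dynamics from $I=V$ needs $\Omega(nH)$ steps to come within $1/4$ of $\pi$.*

*Proof.* Encode ideals by their indicator functions, and extend the update rule to $\{0,1\}^V$ as follows. A site receives spin $1$ if some upper cover has spin $1$. Otherwise, it receives spin $0$ if some lower cover has spin $0$. In the remaining case, it receives spin $1$ with probability $q$.

We may therefore take $R_{ij}=1$ when $j$ covers $i$, and $R_{ij}=q$ when $i$ covers $j$. Observation 14 gives $r(R)\le\sqrt q\,\rho\le1-\varepsilon$.

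For the lower bound, let $v(i)=\pi(i\in I)$, and let $e$ be the indicator vector of the minimal elements. Since each update preserves $\pi$, we have $v\le Rv+e$. With $W=\operatorname{diag}(q^{\ell(i)/2})$, this gives
$$v\le(I-R)^{-1}e=W(I-\sqrt qA)^{-1}e,$$
where $I$ now denotes the identity matrix. Hence $v(i)\le q^{\ell(i)/2}\sqrt n/\varepsilon$. The Hasse diagram contains a path on three vertices, so $\rho\ge\sqrt2$ and $q\le1/2$. Thus $v(i)\le1/4$ whenever $\ell(i)\ge H/2$.

Take $i$ at height $\lceil H/2\rceil$ on a longest chain. Before $i$ can leave the ideal, the $\lfloor H/2\rfloor$ sites above it on the chain must be selected in descending order. Each step selects the next required site with probability $1/n$. By Markov's inequality, $i$ has left by time $T$ with probability at most $T/(n\lfloor H/2\rfloor)$. For the distance to be at most $1/4$, this probability must be at least $1/2$. □

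Consider the grid poset $\{0,\dots,k-1\}^d$, with $d$ and $\varepsilon$ fixed and $q\le(1-\varepsilon)^2/(4d^2)$. The Glauber dynamics needs $\Omega(n^{1+1/d})$ updates from the worst start, while the greedy scan needs $O(n\log n)$. So no criterion that implies worst-case $O(n\log n)$ Glauber mixing can cover these systems.

Lemmas 5 and 10 are not limited to single-site updates. Path coupling [3] often establishes contraction in a weighted Hamming metric $d_u(x,y)=\sum_{i:\,x(i)\ne y(i)}u(i)$. The usual conclusion has the prefactor $u(V)/\min_iu(i)$, which we can replace by a function of $n$.

**Corollary 16.** *Let $P$ be any Markov chain on $\Omega\subseteq Q^V$ that is reversible with respect to $\pi$. Let $u>0$ and $0<\kappa<1$. Suppose that every $x,y\in\Omega$ admit a one-step coupling with $\mathbf E\,d_u(X_1,Y_1)\le(1-\kappa)d_u(x,y)$. Then*
$$\bar d(P^T)\le n^2(1-\kappa)^T\qquad\text{and}\qquad d(P^T)\le3^n(1-\kappa/2)^T.$$

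*Proof.* The second bound follows from Lemma 10. For the first, number the sites in decreasing order of weight. If $x,y$ agree on sites $1,\dots,k-1$, then $d_u(x,y)\le nu(k)$. A disagreement among the first $k$ sites at time $T$ contributes at least $u(k)$ to the distance. By Markov's inequality, Lemma 5 applies to $P^T$ with $e_k=n(1-\kappa)^T$. □

## 4 Further Discussion

The site order in Theorem 1(b) has to depend on $R$. Consider ideals of a chain, with $\lambda$ small and the sites labeled arbitrarily. To reach the empty ideal from the full one, a sequence must contain the top-down order as a subsequence. A sequence of length $T$ that works for every labeling therefore satisfies $\binom Tn\ge n!$, which forces $T\ge n^2/e^2$.

Leake and Oveis Gharan [8] replace $R_{ij}$ by the largest conditional maximal correlation between sites $i$ and $j$. The spectral radius of their matrix is at most $r(R)$, but Theorem 1 does not extend to it. Take two sites with $Q=\{\pm1\}^m$, whose $m$ coordinate pairs are independent and unbiased, with correlation $1/2$. The maximal correlation is $1/2$ for every $m$ [11]. However, the argument of Proposition 13 shows that any fixed sequence of $T$ updates leaves the distance at least $1-8\cdot4^T/m$.

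The symmetric matrix with entries $\sqrt{R_{ij}R_{ji}}$ gives a condition between theirs and ours. We do not know whether a bound of $1-\varepsilon$ on its largest eigenvalue is enough for Theorem 1(a).
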